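# A Tight Zero-Error Lower Bound for Repairing a Maximal Matching in Clique Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-vertex graph is partitioned at random among $k$ players, who are joined pairwise by links of $O(\beta\log n)$ bits. Li, Robinson and Zhu update a maximal matching after an oblivious batch of $\ell$ edge changes in $\tilde O(\lceil \ell/\beta k\rceil)$ rounds, and their lower bound is smaller by a factor of about $k$. Their algorithm *repairs* the matching: it keeps the matched edges that survive the batch.

We show that zero-error repair needs $\Omega\big(\frac{\ell\log(n/\ell)}{\beta k\log n}\big)$ rounds when $k=\Omega(\log^4 n)$ and $k\le\ell\le n/k^{c}$, for a large constant $c=c(\varepsilon)$. The algorithm may discard a small constant times $\ell$ surviving edges, and may preprocess the graph for up to $\frac{n}{\beta k}(n/\ell)^{1-\varepsilon}$ rounds. The bound is tight up to a constant factor if also $\beta k^2\le\ell\le n^{1-\Omega(1)}$, and it fails if preprocessing is unlimited. For bounded-error repair we prove a bound that is smaller by a factor of $\sqrt k$, even if each player stores $n(n/\ell)^{1-\varepsilon}$ arbitrary bits about the graph. The bounds do not cover algorithms that rematch freely.

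## 1 Introduction

When some matched edges of a large graph disappear, the natural response is to keep the rest of the matching and look for new partners for the vertices that became free. If matched edges represent commitments, this is the only possible response. Li, Robinson and Zhu [14] use it in a clique network, where they state an update time of $O(\lceil\ell/\beta k\rceil\log(\beta k))$ against an oblivious adversary. Their lower bound for that adversary is $\Omega\big(\frac{\ell\log k}{\beta k^2\log n}\big)$.

The gap has a simple source. The algorithm tells every player about all of the $\Theta(\ell)$ freed vertices, while the lower bound charges a player only for its own $\Theta(\ell/k)$ outputs. We ask whether a repair algorithm can avoid the cost of this broadcast.

**The $k$-Clique Message Passing Model.** We use the model of [14]. Players $P_1,\dots,P_k$ compute in synchronous rounds, and $k=\Omega(\log^4 n)$. Each pair of players shares a *link* that carries $O(\beta\log n)$ bits per round. Every vertex is *hosted* by an independent, uniformly random player, who knows its incident edges. Local computation is free, and we allow shared randomness. Logarithms are binary, and $n$ is sufficiently large.

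**Adversary and the Repair Problem.** An instance consists of a graph $G$, a maximal matching $M$ of $G$, and a batch $B\subseteq M$ of at most $\ell$ edges. The adversary is oblivious, so the instance is independent of the partition and of the players' random bits. A repair algorithm has three stages.

1. Every player is told $M$ and the whole partition. The players then communicate for $T_0$ rounds, the *preprocessing time*.
2. Every player receives $S$ bits of *advice*. The advice may be any function of $G$, $M$, the partition and the random bits, but it may not depend on $B$.
3. The edges of $B$ are deleted, and the hosts of their endpoints are notified. After $T$ further rounds, the *repair time*, each player either outputs the matched edges at its vertices or gives up.

An edge of $M\setminus B$ that is missing from the output is *revoked*. The output is *valid* if it is a maximal matching of $G-B$ that revokes at most $\ell/2000$ edges.

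**Error Probability.** An algorithm has *bounded error* if, on every instance, with probability at least $9/10$ nobody gives up and the output is valid. It has *zero error* if, in addition, the output is valid whenever nobody gives up. The latter must hold for all partitions and random bits, and even if the advice is wrong. A Las Vegas algorithm, in which each player knows when its output is final, becomes a zero-error algorithm when it is cut off at a suitable time.

### 1.1 Our Contributions

Our main result is the following.

**Theorem 1.** *Fix $0<\varepsilon\le 1/2$. Let $k\le\ell\le n/k^{800/\varepsilon}$ and $\Lambda=n(n/\ell)^{1-\varepsilon}$. Consider a repair algorithm with $T_0\le\Lambda/(\beta k)$ and $S\le\Lambda$.*

1. *If it has zero error, then $T=\Omega\Big(\dfrac{\ell\log(n/\ell)}{\beta\,k\log n}\Big)$.*
2. *If it has bounded error, then $T=\Omega\Big(\dfrac{\ell\log(n/\ell)}{\beta\,k^{3/2}\log n}\Big)$.*

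These bounds exceed the oblivious lower bound of [14] by factors of $\Omega(k)$ and $\Omega(\sqrt k)$, respectively. That bound applies to all algorithms, whereas ours apply to repair algorithms. We have not optimized the constants $800$ and $2000$.

Simple algorithms show that part 1 is essentially best possible.

**Theorem 2.** *There are repair algorithms that use no advice, revoke no edge, and have the following guarantees.*

1. *Deterministic, with $T_0=0$ and $T=O\big(k+\frac{\ell}{\beta k}\big)$.*
2. *Zero error, with $T_0=0$ and $T=O\big(\lceil\frac{\ell}{\beta k}\rceil\log n\big)$.*
3. *Zero error, with $T_0=O\big(\lceil\frac{|E(G)|}{\beta k}\rceil\big)$ and $T=O\big(\frac{\ell\log n}{\beta k^{3/2}}+\log^2 n\big)$.*

Under the hypotheses of Theorem 1, zero-error repair therefore takes $\Theta(\ell/\beta k)$ rounds whenever $\beta k^2\le\ell\le n^{1-\Omega(1)}$. Part 3 shows that some limit on preprocessing is necessary.

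We next turn to the fully dynamic problem of [14]. Call a batch *idle* if it only inserts edges between matched vertices. Call a dynamic algorithm *conservative* if it leaves the matching unchanged on idle batches and revokes at most $\ell/2000$ edges on any other batch.

**Corollary 3.** *Let $\varepsilon,k,\ell,\Lambda$ be as in Theorem 1, and let the adversary be oblivious.*

1. *The bound of Theorem 1(1) holds for the update time of every conservative Las Vegas algorithm that has initialization time at most $\Lambda/(\beta k)$ and sends no messages on idle batches. It also holds for every conservative Las Vegas algorithm whose players retain only their incident edges and the matching between batches.*
2. *The bound of Theorem 1(2) holds for every conservative Monte Carlo algorithm whose players each retain at most $\Lambda$ bits between batches, in addition to their incident edges and the matching.*
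3. *Suppose that some edges are marked as preferred, and that the maximal matching must contain a maximal matching of the preferred edges. Then the two bounds hold for all Las Vegas and all Monte Carlo algorithms, respectively, with initialization time at most $\Lambda/(\beta k)$.*

The algorithm of [14] is of the kind covered by parts 1 and 2. It never revokes an edge, it ignores idle batches, and it retains $O(n\log n)$ additional bits per player. We do not close the remaining factor of $\sqrt k$ for bounded error. We also prove no new bound for ordinary maximal matching with unrestricted revocation.

### 1.2 Related Work

The closest result is due to Robinson and Zhu [20], who study maximal matchings without augmenting paths of length three in the same model. They prove a lower bound of $\Omega(n/(\beta k^2\log n))$ rounds for Las Vegas algorithms that are memoryless and output-stable, and a bound of $\Omega(\ell/(\beta k\log n))$ for batches. Their adversary is adaptive and chooses the partition, as does the adversary in the $\Omega(\ell/(\beta k\log n))$ bound of [14]. The restrictions in Corollary 3 are modelled on theirs, although we also limit revocations after deletions.

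For $\beta=1$ the network is the $k$-machine model [10]. The lower bounds in [10, 12, 17] use either a two-party cut or the information contained in one player's output. Latypov, Lenzen and Uitto [13] recently computed maximal matchings of nearly regular graphs in $\tilde O(n/k^2+1)$ rounds, without tracking which neighbors are matched. Parallel batch-dynamic algorithms such as [7] achieve polylogarithmic work per update, but they revoke edges.

Lower bounds that grow with the number of players are known when edges are private inputs [9, 18]. Those arguments isolate one player, and so they do not apply when each edge is also known to the host of its other endpoint. Shared edges are handled in [2, 3] for blackboard protocols with very few rounds.

Our proof builds on several known ideas. It is a discrepancy argument in the style of [4]. Lemma 2 is an operator version of the fact that small subgraphs of the hypercube are sparse, which was used for linear locally decodable codes in [8]. Its form follows the row-plus-column decompositions of [16]. Absorbing advice by solving many instances at once is a standard device [1, 5]. For bounded error we use the polynomial method as in [1, 11, 19].

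## 2 A Lower Bound for Repairing a Maximal Matching

This section proves Theorem 1. The proof only requires the algorithm to work on the instances defined below. Four standard tools are stated in Appendix A.

Set
$$q=\lfloor \ell/k\rfloor,\qquad D=\big\lceil (n/\ell)^{\varepsilon/4}\big\rceil ,$$
and pick a prime $a$ with $\frac{n}{8kD\ell}\le a\le\frac{n}{4kD\ell}$. Let $g=a^2$ and $m=qg$. The assumption on $\ell$ gives
$$D\ge k^{200},\qquad a\ge k,\qquad n^2\ge m\ge\frac{n(n/\ell)^{1-\varepsilon/2}}{512k^3}\ge k\Lambda. \tag{1}$$

The graph has $q$ *groups*. A group consists of *blocks* indexed by $[k]\times\mathbb F_a$, and each block has $2kD$ *core* vertices. There are at most $n/2$ core vertices in total. Each has its own *pendant* neighbor of degree one, and the pendant edges form $M$. All remaining vertices are isolated.

Two core vertices form a *potential edge* if they lie in the same group and their blocks differ in the first coordinate. A bit vector $h$ specifies which potential edges are present. For every $h$, the matching $M$ is maximal.

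**Adversarial Strategy.** A *scenario* is a pair $(\sigma,\tau)\in\mathbb F_a^2$. In each group, the scenario selects the $k$ blocks $(j,\sigma+\tau j)$ for $j\in[k]$. We call these $k$ blocks a *cluster*. There are $g$ scenarios and $m$ clusters, and no two blocks lie together in more than one cluster.

A *slot* is a cluster together with one of its blocks. For each slot $i$, the adversary independently chooses a uniformly random vertex $x_i$ of that block. The batch of a scenario deletes the pendant edges of its $qk\le\ell$ chosen vertices. The distribution of $h$ is specified in Sections 2.5 and 2.6.

The *owner* of slot $i$ is the host of $x_i$. In each cluster, the first slot of each owner is called *active*. A *lookup* is a pair of active slots in the same cluster.

**Lemma 1.** *With probability $1-o(1)$, all of the following hold.*

*(a) Each player hosts between $D$ and $4D$ vertices of each block, and at most $4D$ of the pendants attached to that block.*

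*(b) Each cluster has at least $k/4$ active slots.*

*(c) For each player, there are at most $4m$ slots $i$ such that the player hosts the pendant of $x_i$.*

*Proof.* The counts in (a) have mean $2D$, so (a) follows from Chernoff and union bounds. Fix a partition satisfying (a). The slots are independent, and a given player hosts $x_i$ with probability at most $2/k$. The same bound holds for the pendant of $x_i$.

A cluster therefore has fewer than $k/4$ owners with probability at most $\binom{k}{\lfloor k/4\rfloor}2^{-k}=2^{-\Omega(k)}$. The count in (c) has mean at most $2m$, and exceeds $4m$ with probability $2^{-\Omega(m)}$. Union bounds complete the proof. ∎

**Notation.** Fix a partition and owners that satisfy (a) and (b). The vertices $x_i$ are now independent, and $x_i$ is uniform in the set $V_i$ of vertices of its block hosted by its owner. Thus $D\le|V_i|\le4D$. Write $x=(x_i)_i$, and let $x^u$ be the part of $x$ owned by $P_u$.

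Let $\mathcal L$ be the set of lookups, and let $\mathcal L_u$ contain those with a slot owned by $P_u$. For a link $e=\{u,v\}$, let $\mathcal L_e=\mathcal L_u\cap\mathcal L_v$. We have $|\mathcal L|\le mk^2/2$ and $|\mathcal L_u|\le mk$. Each cluster contributes at most one lookup to $\mathcal L_e$.

Assign each potential edge to a link that contains the hosts of both of its endpoints. This splits $h$ into parts $h_e$. A *local function* of $P_u$ is a real function of $(h_e)_{e\ni u}$.

Fix $p\in(0,1)$. The symbol $\mathbf E_h$ refers to independent bits with mean $p$, and $\|f\|$ is the corresponding $L^2$ norm. Let $\mathcal H_e$ be the real Hilbert space of functions of $h_e$. For $F\subseteq\mathcal L$, define
$$Z_F=\prod_{\{i,j\}\in F}\big(h_{x_ix_j}-p\big).$$

### 2.1 High-level Overview

A cut argument cannot give Theorem 1 on these instances. A set of $j\le k/2$ players hosts about $\ell j/k$ freed vertices, and its $j(k-j)$ outgoing links can carry all their names in $O(\lceil\ell/\beta k^2\rceil)$ rounds. We must instead charge all pairs of players at once.

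A lookup asks whether $x_i$ and $x_j$ are adjacent. Both owners know the whole table of edges between $V_i$ and $V_j$, but each initially knows only one index. They may send hashes of this table that cancel elsewhere in the network, so we cannot assume that either of them learns the other's index.

Lemma 2 supplies a substitute for that assumption. It splits the lookups' contribution on a link into two operators, one per endpoint. Each operator shrinks every function that was chosen without knowledge of the other endpoint's indices. A player with a short transcript has few functions to choose from, and the shrinking factors of its links multiply. This bounds the correlation between any transcript and $Z_F$ for large $F$ (Lemma 3). Sections 2.5 and 2.6 show that a fast, correct algorithm would violate this bound.

### 2.2 Splitting a Link

In the next lemma, $\Omega$ is a finite probability space with full support. The indices $x\in\mathcal X$ and $y\in\mathcal Y$ are uniform in finite sets. We identify a function with the operator that multiplies by it. The *normalized norm* of an $\mathcal X\times\mathcal Y$ matrix is its spectral norm divided by $\sqrt{|\mathcal X||\mathcal Y|}$.

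**Lemma 2.** *Let $\Pi$ be the orthogonal projection onto a subspace $L\subseteq L^2(\Omega)$ in which $\|\phi\|_\infty\le K\|\phi\|$ for all $\phi\in L$. Let $Z_{xy}:\Omega\to[-1,1]$, and let $\lambda(h,h')$ be the normalized norm of the matrix $(Z_{xy}(h)Z_{xy}(h'))_{x,y}$. Suppose that, for independent $h,h'\in\Omega$,*
$$\Pr[\lambda(h,h')>\gamma]\le\gamma/K^4.$$
*Then there are operators $A_{xy},A'_{xy}$ with $\Pi Z_{xy}\Pi=A_{xy}^*+A'_{xy}$ such that*
$$\mathbf E_y\,A_{xy}^*A_{xy}\preceq2\gamma I\ \text{ for every }x,\qquad \mathbf E_x\,A_{xy}'^*A'_{xy}\preceq2\gamma I\ \text{ for every }y.$$

*Proof.* All operators below act on $L$ and vanish on $L^\perp$. Consider the following zero-sum game. The minimizer picks decompositions $\Pi Z_{xy}\Pi=A^*_{xy}+A'_{xy}$ in which neither part has larger Frobenius norm than the sum. The maximizer picks positive semidefinite operators $\rho_x,\rho'_y$ with $\mathbf E_x\operatorname{tr}\rho_x\le1$ and $\mathbf E_y\operatorname{tr}\rho'_y\le1$. The payoff is
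$$\Phi=\mathbf E_{x,y}\big[\operatorname{tr}(\rho_xA_{xy}^*A_{xy})+\operatorname{tr}(\rho'_yA_{xy}'^*A'_{xy})\big].$$
For fixed decompositions, the largest payoff equals
$$\max_x\big\|\mathbf E_yA^*_{xy}A_{xy}\big\|+\max_y\big\|\mathbf E_xA'^*_{xy}A'_{xy}\big\|.$$
Both strategy sets are compact and convex. The payoff is convex for the minimizer and linear for the maximizer. By Fact 1, it suffices to achieve $\Phi\le2\gamma$ against each fixed choice of the maximizer.

Fix $x$ and $y$. Let $(\phi_i)$ and $(\psi_j)$ be orthonormal eigenbases of $\rho_x$ and $\rho'_y$ in $L$, with eigenvalues $r_i$ and $r'_j$. Put $t_{ij}=\langle\phi_i,Z_{xy}\psi_j\rangle$. Assign the matrix entry $t_{ij}$ to $A^*_{xy}$ if $r_i\le r'_j$, and to $A'_{xy}$ otherwise. The pair $(x,y)$ then contributes
$$\sum_{i,j}t_{ij}^2\min(r_i,r'_j)\le\sum_{i,j}t_{ij}^2\sqrt{r_ir'_j}=\mathbf E_{h,h'}\big[R_x(h,h')R'_y(h,h')Z_{xy}(h)Z_{xy}(h')\big],$$
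where $R_x(h,h')=\sum_i\sqrt{r_i}\,\phi_i(h)\phi_i(h')$ and $R'_y$ is defined in the same way from $\rho'_y$.

Let $\bar R=(\mathbf E_xR_x^2)^{1/2}$ and $\bar R'=(\mathbf E_yR_y'^2)^{1/2}$. By orthonormality, $\mathbf E_{h,h'}\bar R^2=\mathbf E_x\operatorname{tr}\rho_x\le1$. The assumption on $L$ says that $\sum_i\phi_i(h)^2\le K^2$ for all $h$. Hence $|R_x|\le K^2\sqrt{\operatorname{tr}\rho_x}$, and so $\bar R\le K^2$. The same bounds hold for $\bar R'$.

We now average over $x$ and $y$ for fixed $h,h'$, and use $\lambda\le1$:
$$\Phi\le\mathbf E_{h,h'}[\lambda\bar R\bar R']\le\gamma\,\mathbf E_{h,h'}[\bar R\bar R']+K^4\Pr[\lambda>\gamma]\le2\gamma.\qquad∎$$

### 2.3 A Correlation Bound

**Lemma 3.** *For every $u$ and every value of $x^u$, let $\mathcal F_u(x^u)$ be a set of at most $2^s$ local functions of $P_u$ with values in $[0,1]$. With probability at least $1-1/k$ over $x$, the following holds for all $F\subseteq\mathcal L$ and all choices $f_u\in\mathcal F_u(x^u)$:*
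$$\Big|\mathbf E_h\Big[Z_F\prod_{u=1}^kf_u\Big]\Big|\le2^{ks}D^{\,mk-|F|/32}. \tag{2}$$

The functions $f_u$ may be selected with full knowledge of $x$. This is what allows us to handle interaction.

*Proof.* We may assume $s\le mk\log D$, since otherwise the right side of (2) exceeds $1$.

An operator on $\mathcal H_e$ acts on a local function through its coordinate $h_e$. Operators on different links commute. For $e=\{u,v\}$, only $f_u$ and $f_v$ depend on $h_e$. Thus, inside $\mathbf E_h\prod_wf_w$, applying an operator to $f_u$ has the same effect as applying its adjoint to $f_v$.

**Step 1: a subspace for each link.** Fix $e=\{u,v\}$. Consider all functions in the families of $P_u$ and $P_v$, over all values of $x^u$ and $x^v$. There are at most $2\cdot2^s(4D)^{mk}\le D^{3mk}$ of them. Write each as $f(h_e,z)$, where $z$ holds its other coordinates.

Let $C_f$ be the positive semidefinite operator on $\mathcal H_e$ with kernel $\mathbf E_z[f(h_e,z)f(h'_e,z)]\in[0,1]$, and let $C=\sum_fC_f$. Set $\theta=D^{-mk^2}$. Let $L_e$ be spanned by the eigenvectors of $C$ with eigenvalue at least $\theta^2$, and let $\Pi_e$ project onto $L_e$. This subspace does not depend on $x$.

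Every $\phi\in L_e$ equals $C\psi$ for some $\psi$ with $\|\psi\|\le\theta^{-2}\|\phi\|$. The kernel of $C$ is bounded by $D^{3mk}$, so
$$\|\phi\|_\infty\le K\|\phi\|\quad\text{for all }\phi\in L_e,\qquad\text{where }K=D^{3mk^2}. \tag{3}$$
Moreover $C_f\preceq C$. Therefore, for each of these functions $f$ and every $\phi\in\mathcal H_e$,
$$\mathbf E_z\big\langle(I-\Pi_e)f(\cdot,z),\phi\big\rangle^2=\big\langle(I-\Pi_e)\phi,\,C_f(I-\Pi_e)\phi\big\rangle\le\theta^2\|\phi\|^2. \tag{4}$$

**Step 2: splitting each link.** Let $\emptyset\ne J\subseteq\mathcal L_e$. We claim that
$$\Pi_eZ_J\Pi_e=(A^u_J)^*+A^v_J, \tag{5}$$
where both operators depend only on $(x^u,x^v)$ and satisfy
$$\mathbf E_{x^v}(A^u_J)^*A^u_J\preceq\gamma_JI,\qquad\mathbf E_{x^u}(A^v_J)^*A^v_J\preceq\gamma_JI,\qquad\gamma_J=2D^{(m/k-|J|)/8}. \tag{6}$$
The first inequality holds for every $x^u$, and the second for every $x^v$.

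If $|J|\le m/k$, take $A^u_J=\Pi_eZ_J\Pi_e$ and $A^v_J=0$. Suppose now that $|J|>m/k$. The lookups in $J$ belong to different clusters, so they have disjoint slots and disjoint tables $V_i\times V_j$. The matrix $(Z_J(h)Z_J(h'))$ is indexed by the vertices that $P_u$ and $P_v$ hold in these slots. It is therefore a Kronecker product of $|J|$ independent matrices. Each factor has independent entries of mean zero in $[-1,1]$.

By Fact 2, a factor has normalized norm above $D^{-1/4}$ with probability at most $2^{-D}$. Normalized norms multiply under Kronecker products, and each is at most $1$. So $\lambda>D^{-|J|/8}$ requires at least $|J|/2$ such factors, and
$$\Pr\big[\lambda>D^{-|J|/8}\big]\le2^{|J|}\,2^{-D|J|/2}\le D^{-|J|/8}K^{-4}.$$
The last step uses $K^4\le D^{12k^3|J|}$ and $D\ge k^{200}$. Lemma 2 and (3) now give the claim.

**Step 3: multiplying over the links of one player.** For $F\subseteq\mathcal L_u$, let $A^u_F$ be the tensor product of the operators $A^u_{F\cap\mathcal L_e}$ over the links $e\ni u$. We use the identity when $F\cap\mathcal L_e$ is empty.

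Given $x^u$, these factors depend on different parts $x^v$, so they are independent. The expectation of $(A^u_F)^*A^u_F$ is thus a tensor product of the expectations in (6). For every $f\in\mathcal F_u(x^u)$, we obtain
$$\mathbf E\big[\|A^u_Ff\|^2\ \big|\ x^u\big]\le2^kD^{(m-|F|)/8}.$$
Define
$$W=\sum_u\ \sum_{f\in\mathcal F_u(x^u)}\ \sum_{F\subseteq\mathcal L_u}D^{|F|/16}\|A^u_Ff\|^2 .$$
Then
$$\mathbf E\,W\le k\,2^{s+k}D^{m/8}(1+D^{-1/16})^{mk}\le k\,2^{s+k}e^mD^{m/8}\le2^sD^m/k.$$
By Markov's inequality, $W\le2^sD^m$ with probability at least $1-1/k$. Fix such an $x$. For all $u$, $f\in\mathcal F_u(x^u)$ and $F\subseteq\mathcal L_u$, we then have
$$\|A^u_Ff\|\le2^{s/2}D^{m/2-|F|/32}. \tag{7}$$

**Step 4: combining the players.** Fix $F\subseteq\mathcal L$ and $f_1,\dots,f_k$, and write $F_e=F\cap\mathcal L_e$. The expectation in (2) places the operator $Z_{F_e}$ on each link $e$ with $F_e\neq\emptyset$. We replace these operators by $\Pi_eZ_{F_e}\Pi_e$, one at a time. All of them have operator norm at most $1$.

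Consider the replacement on $e=\{u,v\}$. Move the operators of all other links to endpoints different from $u$ and $v$. This leaves $f_u$ and $f_v$ unmodified, and all other functions have norm at most $1$. Write $\Pi=\Pi_e$ and $Z=Z_{F_e}$, and let $\langle\cdot,\cdot\rangle_e$ denote the inner product over $h_e$ alone. Then
$$\langle f_u,(Z-\Pi Z\Pi)f_v\rangle_e=\langle(I-\Pi)f_u,Zf_v\rangle_e+\langle Z\Pi f_u,(I-\Pi)f_v\rangle_e .$$
The other coordinates of $f_u$ are disjoint from those of $f_v$. By (4), each term on the right has norm at most $\theta$ as a function of these coordinates. By Fact 3, the replacement changes the expectation by at most $2\theta$. All replacements together change it by at most $k^2\theta$.

Now expand each replaced operator by (5). This gives at most $2^{k^2/2}$ terms. In each term, every nonempty $F_e$ is assigned to one endpoint of $e$. The term therefore equals $\mathbf E_h\prod_uA^u_{F^u}f_u$ for a partition of $F$ into sets $F^u\subseteq\mathcal L_u$. By Fact 3 and (7), the left side of (2) is at most
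$$k^2\theta+2^{k^2/2}\,2^{ks/2}D^{mk/2-|F|/32}\le2^{ks}D^{mk-|F|/32}.\qquad∎$$

### 2.4 From Algorithms to Local Functions

Consider an algorithm as in Theorem 1. We may assume that a player outputs at most one edge per vertex, and only edges that are present in its input. Let $\omega$ consist of the partition, the owners and all random bits of the algorithm.

Given $\omega$, $x$, $h$ and advice strings, we perform the following *experiment*. We run the preprocessing once and hand out the advice. From the resulting state, we make $g$ separate *runs* of the repair stage, one for the batch of each scenario.

The *record* of a player lists:

- its advice, and all messages that it sends or receives;
- for each run, the deleted edges at its pendants and whether it gives up;
- for each of its active slots $i$, the partner of $x_i$, if any, that it outputs in the run of that slot.

We only consider records that list at most $4m$ deletions. A player has at most $m$ active slots. By (1), the number of its records is at most $2^s$, where
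$$s=O\big(S+(T_0+gT)\beta k\log n+m\log n\big)=O\big(gT\beta k\log n+m\log n\big). \tag{8}$$

Each record of $P_u$ defines a local function, given $\omega$ and $x^u$. To evaluate it on $h$, simulate $P_u$ alone. Give it its edges under $h$, the deletions determined by $x^u$, and the advice, pendant deletions and incoming messages from the record. The value is $1$ if $P_u$ produces the rest of the record, and $0$ otherwise. Let $\mathcal F_u(x^u)$ be the set of these functions.

Call $(\omega,x)$ *typical* if it satisfies (a)–(c) of Lemma 1, and (2) holds for these families. By Lemmas 1 and 3, this happens with probability $1-o(1)$.

**Lemma 4.** *Fix a typical $(\omega,x)$, and let $\pi$ be a tuple of records that occurs in some experiment. Let $I_\pi(h)$ indicate that the experiment on $h$, with the advice listed in $\pi$, produces $\pi$. Then, for every $F\subseteq\mathcal L$,*
$$|\mathbf E_h[I_\pi Z_F]|\le2^{ks}D^{mk-|F|/32}.$$

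*Proof.* Since $\pi$ occurs, its records agree with each other on all messages, and they agree with $x$ on all deletions. By induction over the rounds, the experiment produces $\pi$ exactly when each player's separate simulation reproduces its record. Hence $I_\pi=\prod_uf_u$ with $f_u\in\mathcal F_u(x^u)$, and (2) applies. ∎

### 2.5 Zero-Error Algorithms

Let $p=1/2$. Let $\mathsf{Emp}$ be the event that no two chosen vertices of the same cluster are adjacent. For every $x$, it has probability $2^{-m\binom k2}$ over $h$. The adversary first samples $x$, and then samples $h$ conditioned on $\mathsf{Emp}$. This does not depend on the partition or on the algorithm's random bits.

Call a run *complete* if nobody gives up. With the correct advice, each run is complete with probability at least $9/10$. By Markov's inequality, at least half of the runs are complete with probability at least $4/5$. We can therefore fix a typical $(\omega,x)$ for which this event has probability at least $1/2$ given $\mathsf{Emp}$.

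There are at most $2^{ks}$ tuples of records. So some tuple $\pi$ arises from an $h\in\mathsf{Emp}$, has at least $g/2$ complete runs, and satisfies
$$\mathbf E_hI_\pi\ge2^{-ks-1-m\binom k2}\ge2^{-ks-mk^2}. \tag{9}$$

Let $F$ be the set of lookups that belong to complete runs of $\pi$ and whose two vertices are both recorded as unmatched.

**Lemma 5.** *We have $|F|\ge mk^2/120$. Moreover, $Z_F(h)=(-1/2)^{|F|}$ whenever $I_\pi(h)=1$.*

*Proof.* Consider a complete run on an $h\in\mathsf{Emp}$ that produces $\pi$. A chosen vertex can only be matched to a core vertex whose pendant edge is revoked. At most $\ell/2000\le qk/1000$ edges are revoked. By Lemma 1(b), at least $qk/5$ active slots of the run are unmatched. They lie in $q$ clusters, so by convexity they form at least $q\binom{k/5}{2}\ge qk^2/60$ lookups. Summing over the complete runs gives the first claim.

Now take any $h$ with $I_\pi(h)=1$, not necessarily in $\mathsf{Emp}$. The same runs are complete, and the same active slots are unmatched. The algorithm has zero error, so these runs output maximal matchings. Hence $h_{x_ix_j}=0$ for every $\{i,j\}\in F$. ∎

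Combining (9) with Lemmas 4 and 5 yields
$$2^{-ks-2mk^2}\le|\mathbf E_h[I_\pi Z_F]|\le2^{ks}D^{mk-mk^2/3840}.$$
Both $k$ and $D$ grow with $n$, so $s=\Omega(mk\log D)$. The term $m\log n$ in (8) is negligible in comparison. Since $m=qg$, we conclude that
$$T=\Omega\Big(\frac{q\log D}{\beta\log n}\Big)=\Omega\Big(\frac{\ell\log(n/\ell)}{\beta k\log n}\Big).$$
This proves Theorem 1(1).

### 2.6 Extending the Proof to Bounded-Error Algorithms

Let $p=1/k$. The adversary now samples $h$ with independent bits of mean $p$, independently of $x$. A lookup $\{i,j\}$ is *reported* if the records list $x_i$ and $x_j$ as partners. A reported lookup is always an edge of the graph, whatever the advice. Put $\kappa=\lceil mk/1500\rceil$.

**Lemma 6.** *There are a typical $(\omega,x)$ and fixed advice strings for which at least $\kappa$ lookups are reported with probability at least $2^{-kS-1}$ over $h$.*

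*Proof.* Consider a cluster with at least $k/4$ active slots. Count its lookups that are isolated edges of the graph induced by its $k$ chosen vertices. The expected count is at least
$$\binom{k/4}{2}\,p\,(1-p)^{2(k-2)}\ge k/250.$$
Changing one bit of $h$ changes the count by at most $2$. By the Efron–Stein inequality, its variance is at most $4p\binom k2\le2k$. Call the cluster *rich* if the count is at least $k/300$. By Chebyshev's inequality, this has probability $1-O(1/k)$.

Run the experiment with the correct advice. In expectation, at most a $1/10+o(1)$ fraction of the clusters fail to be rich or belong to a run without a valid output. So, with probability at least $4/5-o(1)$, at least $m/2$ clusters are rich and belong to runs with valid outputs. Fix a typical $(\omega,x)$ for which this has probability at least $1/2$ over $h$.

By maximality, each isolated edge in such a cluster is either reported, or has an endpoint matched to a core vertex whose pendant edge is revoked. Different isolated edges of a run account for different revocations. The valid runs revoke at most $mk/1000$ edges in total. Hence at least $mk/600-mk/1000=mk/1500$ lookups are reported. Finally, the advice takes at most $2^{kS}$ values, and we fix the best one. ∎

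Fix these choices. Let $\Psi(h)$ indicate that at least $\kappa$ lookups are reported. It is a sum of at most $2^{ks}$ functions $I_\pi$. Define the polynomial
$$Q(t)=\mathbf E_h\Big[\Psi\prod_{\{i,j\}\in\mathcal L}\Big(1+\frac{t-p}{p(1-p)}(h_{x_ix_j}-p)\Big)\Big]=\sum_{F\subseteq\mathcal L}\Big(\frac{t-p}{p(1-p)}\Big)^{|F|}\mathbf E_h[\Psi Z_F].$$

Different lookups refer to different bits of $h$. For $t\in[0,1]$, the value $Q(t)$ is thus the expectation of $\Psi$ when these bits have mean $t$ and all other bits have mean $p$. It follows that
$$0\le Q\le1\text{ on }[0,1],\qquad Q(p)\ge2^{-kS-1},\qquad t^\kappa\text{ divides }Q(t). \tag{10}$$
The last property holds because $\Psi=1$ requires at least $\kappa$ of these bits to equal $1$.

Let $d=\lceil128(ks/\log D+mk)\rceil$. Write $Q=Q_1+Q_2$, where $Q_1$ collects the terms with $|F|\le d$. For complex $t$ with $|t|\le1$, we have $\big|\frac{t-p}{p(1-p)}\big|\le4k\le D^{1/64}/k$. By Lemma 4,
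$$|Q_2(t)|\le2^{2ks}D^{mk}\sum_{|F|>d}k^{-|F|}D^{-|F|/64}\le2^{2ks}D^{mk}e^{mk}D^{-d/64}\le1.$$
Hence $|Q_1|\le2$ on $[0,1]$. By Fact 4, $|Q(t)|\le3e^{2d\sqrt{2p}}$ on the circle $|t|=2p$. Applying the maximum modulus principle to $Q(t)/t^\kappa$, and using (10), gives
$$2^{-kS-1}\le Q(p)\le2^{-\kappa}\cdot3e^{2d\sqrt{2/k}}.$$
Thus $\kappa\le kS+3+5d/\sqrt k$. By (1) we have $kS\le m$, so $d=\Omega(mk^{3/2})$. Therefore $s=\Omega(m\sqrt k\log D)$.

Since $k=\Omega(\log^4n)$, the term $m\log n$ in (8) is again negligible. We obtain
$$T=\Omega\Big(\frac{q\log D}{\beta\sqrt k\log n}\Big)=\Omega\Big(\frac{\ell\log(n/\ell)}{\beta k^{3/2}\log n}\Big),$$
which completes the proof of Theorem 1. ∎

## 3 Algorithms for Repairing a Maximal Matching

We now prove Theorem 2. We use the deterministic $\mathsf{Spreading}$ procedure of [14]. It delivers any $N$ tokens of $O(\log n)$ bits to all players in $O(1+N/\beta k)$ rounds.

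Let $X$ be the set of the at most $2\ell$ endpoints of $B$. Call an edge of $G-B$ *open* if both of its endpoints are currently free. Since $M$ was maximal, every open edge has an endpoint in $X$.

### 3.1 Repair without Preprocessing

Both algorithms first spread $B$, after which every player knows which vertices are free.

For part 1, the players take turns. In its turn, a player greedily matches its free vertices of $X$ to free neighbors and spreads the new edges. No open edge remains after the last turn. There are $k$ turns and at most $2\ell$ new edges, so this takes $O(k+\ell/\beta k)$ rounds.

For part 2, we run Luby's algorithm [15] on the line graph of the open edges. Each iteration gives the edges fresh random ranks from the shared randomness. It matches every open edge that has the lowest rank at both of its endpoints. With high probability, $O(\log n)$ iterations leave no open edge.

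To implement an iteration, the host of each free $y\in X$ spreads the lowest open edge $\{y,z\}$ at $y$, if there is one. We call this edge a *proposal*. The host of $z$ checks whether it is also lowest at $z$, and spreads a confirmation if so. This takes $O(\lceil\ell/\beta k\rceil)$ rounds. A player gives up if it still has an open edge at the end.

### 3.2 Repair after Learning the Graph

For part 3, the preprocessing spreads all edges of $G$. Let $r=\lfloor\sqrt k\rfloor$, and use the shared randomness to give each vertex a uniformly random color in $[r]$. Assign a distinct player $P_{ij}$ to each ordered pair of colors.

We maintain the invariant that $P_{ij}$ knows which vertices of color $j$ are free. Whenever such a vertex changes its status, including at the deletion of $B$, its host informs $P_{1j},\dots,P_{rj}$. A host finds the lowest open edge at a free vertex of color $i$ by asking $P_{i1},\dots,P_{ir}$. These players ignore the edges of $M$, none of which is ever open.

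We run the iterations of Section 3.1 using such queries. A proposal $\{y,z\}$ now goes only to the host of $z$, and its confirmation goes only to the host of $y$. Each player sends only its lowest proposal for any given $z$.

An iteration involves at most $4\ell$ vertices. These vertices and the proposals are determined by the instance and the ranks, so they are independent of the hosts and the colors. By Chernoff bounds, with high probability each player hosts $O(\ell/k+\log n)$ of these vertices, and each color contains $O(\ell/r+\log n)$ of them. The number of proposals that a player receives is at most a sum of independent terms in $[0,k]$ with total mean at most $2\ell/k$. It is therefore $O(\ell/k+k\log n)$ with high probability.

Each player thus sends and receives $O(\ell/\sqrt k+k\log n)$ messages per iteration. We route each message through a uniformly random intermediate player [22]. With high probability, each link then carries $O(\ell/k^{3/2}+\log n)$ messages per iteration, which gives the claimed time.

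A player gives up if it cannot forward a message within the allotted time, or if a final query reveals an open edge at one of its vertices in $X$. The algorithm therefore has zero error. ∎

## 4 Batch-Dynamic Maximal Matching

*Proof of Corollary 3.* We turn each dynamic algorithm into a repair algorithm for the instances of Section 2.

For parts 1 and 2, the initial graph has edge set $M$, which is its only maximal matching. Divide the potential edges into fixed sets of size at most $\ell$. For each set in turn, the adversary inserts those of its edges that are present in $h$. These batches are idle, so a conservative algorithm keeps $M$. The adversary then deletes $B$, and a correct response is a valid repair.

Suppose that idle batches cause no communication. The preprocessing can then run the initialization on $M$, after which each player simulates the insertions from its own edges. If the players retain only their edges and the matching, no preprocessing is needed. In both cases, a player gives up if it has not finished within the allotted time. A Las Vegas algorithm thus yields a zero-error repair algorithm with $S=0$, which proves part 1.

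For part 2, consider the additional bits that a player retains just before the last batch. They depend only on $G$, the partition and the random bits, so they can be supplied as advice. The initialization and the last update succeed with high probability. This gives a bounded-error repair algorithm with $T_0=0$ and $S\le\Lambda$.

For part 3, the initial graph is $G$, and the preferred edges are those of $M$. After $B$ is deleted, every correct output contains $M\setminus B$. The initialization serves as the preprocessing. ∎

The algorithms of Section 3.1 also handle general batches. The players spread the deleted matched edges, and take $X$ to be the free endpoints of all changed edges. They start only if some host announces that $X$ is nonempty, and they initialize with $X=V(G)$. These algorithms are conservative and send nothing on idle batches. Hence Corollary 3(1) is also tight up to a constant factor when $\beta k^2\le\ell\le n^{1-\Omega(1)}$.

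## Appendix A: Basic Tools

**Fact 1 (minimax theorem [21]).** *Let $\Phi$ be continuous on a product of two nonempty compact convex sets in Euclidean spaces. If $\Phi$ is convex in its first argument and concave in its second, then $\min\max\Phi=\max\min\Phi$, where the first argument is minimized.*

**Fact 2.** *Let $A$ be a matrix with both dimensions in $[D,4D]$, whose entries are independent, have mean zero and lie in $[-1,1]$. For large $D$, its normalized norm exceeds $D^{-1/4}$ with probability at most $2^{-D}$.*

*Proof.* The event implies $\|A\|>D^{3/4}$. Take $1/4$-nets of the two unit spheres, each of size at most $9^{4D}$. Some pair $(y,z)$ of net points satisfies $y^{\mathsf T}Az\ge\|A\|/2$. By Hoeffding's inequality and a union bound, the probability is at most $9^{8D}e^{-D^{3/2}/8}\le2^{-D}$. ∎

**Fact 3 (Finner's inequality [6]).** *Let $f_1,\dots,f_r$ be functions of independent random variables, where each variable occurs in at most two of the functions. Then $|\mathbf E\prod_if_i|\le\prod_i\|f_i\|$.*

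**Fact 4 (Bernstein's growth bound).** *If a polynomial $R$ of degree at most $d$ satisfies $|R|\le2$ on $[0,1]$, then $|R(t)|\le2e^{2d\sqrt{|t|}}$ for every complex $t$.*

*Proof.* Write $t=\sin^2\zeta$ with $\operatorname{Im}\zeta\ge0$, and put $z=e^{2i\zeta}$. Then $|z|\le1$ and $t=(2-z-z^{-1})/4$. The function $z^dR(t)$ is a polynomial in $z$. It is bounded by $2$ on the unit circle, and hence on the unit disc. So $|R(t)|\le2e^{2d\operatorname{Im}\zeta}$. Finally, $\sqrt{|t|}=|\sin\zeta|\ge\sinh(\operatorname{Im}\zeta)\ge\operatorname{Im}\zeta$. ∎
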